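# Integer quadratic resource allocation problems with negative weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study integer resource allocation problems in which bounds and quadratic costs act on the sums over a laminar family of subsets. The squared sums may have negative weights, provided that the objective remains strictly convex. Schoot Uiterkamp, Gerards and Hurink conjectured that the case of disjoint subsets is solvable in strongly polynomial time. We disprove this without any complexity assumption, and we determine what replaces the conjecture for arbitrary laminar families.

Let $\delta$ be the fraction of the curvature that survives the negative terms, and let $d$ be the nesting depth of the costs. We prove that integer and continuous optima are within distance $2n^2\delta^{-(2d+2)}$, and we solve the problem in $n^{O(1)}\delta^{-(4d+5)}$ arithmetic operations. This is strongly polynomial when $\delta^{-(d+1)}$ is polynomially bounded. Under the Exponential Time Hypothesis, that threshold is sharp for all depths $d\ge1$ and all $\delta\le1/3$. We also show that one negative weight suffices to encode the closest vector problem, whereas three-phase electric vehicle charging with integer rates is solvable in linear time.

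## 1 Introduction

In an integer resource allocation problem, $R$ indivisible units are divided over the activities $\mathcal N=\{1,\dots,n\}$ at least cost. Write $x(S)=\sum_{i\in S}x_i$. The basic quadratic version is

$$\min\Big\{\sum_{i\in\mathcal N}\big(\tfrac12a_ix_i^2+b_ix_i\big)\ :\ x(\mathcal N)=R,\ \ l\le x\le u,\ \ x\in\mathbb Z^n\Big\}$$

with $a>0$. It can be solved in linear time [7].

In this article, sums over subsets also carry costs and bounds. Let $n\ge2$, and let $\mathcal L$ be a family of nonempty proper subsets of $\mathcal N$ that contains all singletons. We assume that $\mathcal L$ is *laminar*, meaning that any two members are disjoint or nested. Our problem is

$$
\begin{aligned}
\text{IQRAP-Lam}:\quad \min_{x\in\mathbb Z^n}\ \ & f(x):=\sum_{S\in\mathcal L}\tfrac12w_S\,x(S)^2+\sum_{i\in\mathcal N}b_ix_i\\
\text{s.t.}\ \ & x(\mathcal N)=R,\\
& L_S\le x(S)\le U_S,\qquad S\in\mathcal L .
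\end{aligned}
$$

Here $R$, $L_S$ and $U_S$ are integers, and $w$ and $b$ are rational. The weights may have either sign, but $f$ must be strictly convex on the hyperplane $x(\mathcal N)=R$.

We write IQRAP-GBC, for generalized bound constraints, when $\mathcal L$ consists of the singletons and the *blocks* $\mathcal N_1,\dots,\mathcal N_m$ of a partition. In that case singleton $i$ has weight $a_i>0$, block $j$ has size $n_j$ and weight $w_j$, and we require

$$\delta_j:=\min\Big(1,\ 1+w_j\sum_{i\in\mathcal N_j}\frac1{a_i}\Big)>0,\qquad j=1,\dots,m.\tag{1}$$

Schoot Uiterkamp, Gerards and Hurink [16] showed that (1) characterizes strict convexity of the block costs, and they solved the continuous problem in $O(n\log n)$ time. They conjectured that IQRAP-GBC has a strongly polynomial algorithm [16, Section 5.3]. They also proposed laminar families as the next class to study.

For $w\ge0$, Problem IQRAP-Lam is well understood. It is a separable convex flow problem on a series-parallel network and can be solved in $O(n^2)$ time [14, 18]. Such algorithms rest on the proximity of integer and continuous optima. The classical proximity theorems for separable objectives [4, 6] need every term to be convex, as do the strongly polynomial continuous algorithms of Végh [20] and of Cui, Li and Miao [1]. For concave quadratic objectives, Del Pia and Ma [2] recover proximity only for approximate solutions. Our problem lies between these cases, since some terms are concave but their sum is convex.

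We show that two parameters govern its complexity. Define

$$V=\{z\in\mathbb R^n:z(\mathcal N)=0\},\qquad Q(u,v)=\sum_{S\in\mathcal L}w_S\,u(S)v(S),\qquad Q(u)=Q(u,u),$$

and let $Q^+$ be the same form with weights $\max(w_S,0)$. The *margin* of an instance is

$$\delta=\min_{0\ne z\in V}\frac{Q(z)}{Q^+(z)}\in(0,1].$$

Its *depth* $d$ is the largest number of non-singleton sets of nonzero weight that contain a common activity. Sets that only carry bounds do not count towards $d$. If $w\ge0$, then $\delta=1$, however ill-conditioned the Hessian is.

As is usual for integer allocation problems [5], the arithmetic operations are $+,-,\times,/$, comparison and rounding down. An algorithm is *strongly polynomial* if it uses $n^{O(1)}$ operations on numbers whose size is polynomial in the input size.

Section 2 describes the application behind the problem. Section 3 proves the proximity theorem, and Sections 4 and 5 turn it into algorithms. Section 6 gives the lower bounds and Section 7 concludes. Our contributions are the following.

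1. We prove a proximity bound that depends only on $n$, $\delta$ and $d$, and we solve every instance of IQRAP-Lam in $n^{O(1)}\delta^{-(4d+5)}$ operations (Theorems 1 and 2).
2. We show that, for $d\ge1$ and $\delta\le1/3$, the condition $d\log(1/\delta)=O(\log n)$ is the limit of polynomial solvability under the Exponential Time Hypothesis (Theorem 8).
3. We disprove the conjecture of [16] unconditionally. We also reduce the closest vector problem in dimension $k$ to IQRAP-GBC with $k+2$ variables and one negative weight (Theorems 6 and 7).
4. We prove the conjecture when the $a_i$ are equal within each block, whatever the margin. For the charging problem that motivated it, we obtain linear time (Theorems 4 and 5).

## 2 Motivation

In the three-phase charging model of [16], a block is a time interval and its three activities are the phases of the grid. Peak load and phase unbalance are penalized with weights $W_1,W_2>0$, which gives $a_i=3W_2$ and $w_j=2W_1-W_2$. Integer variables arise when the charger works in fixed increments. A battery adds bounds on the cumulative charge. These bounds are nested, so they lead to IQRAP-Lam with $d\le1$.

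To see the effect of integrality, consider one interval without household load or binding bounds. Over the reals, the least cost of charging $y$ units is $W_1y^2$. Over the integers, it is $W_1y^2$ if $3$ divides $y$ and $W_1y^2+W_2$ otherwise. The first three increments are

$$W_1+W_2,\qquad 3W_1,\qquad 5W_1-W_2 .$$

They decrease exactly when $w_j<0$. A negative weight can therefore make the integer cost of a convex block nonconvex, and exchanges of single units no longer certify optimality.

## 3 Analysis

Section 3.1 records two consequences of the margin. Section 3.2 bounds the effect of perturbing one term of the objective, and Section 3.3 derives proximity from that bound.

Throughout, $X$ is the polytope of real points that satisfy the constraints. We assume $X\neq\emptyset$. By total unimodularity, $X$ then contains an integer point. We use the notation

$$\|z\|=\max_{S\in\mathcal L}|z(S)|,\qquad K=2n^2\delta^{-(2d+2)}.$$

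### 3.1 Convex instances of Problem IQRAP-Lam

Our standing assumption is the following.

**Property 1.** *$Q(z)>0$ for every nonzero $z\in V$.*

For IQRAP-GBC we have $d\le1$, and the Cauchy–Schwarz inequality gives $\delta\ge\min_j\delta_j$.

Below, active bounds will be modeled by raising weights. The next lemma shows that this does not reduce the margin.

**Lemma 1.** *Let $u\in V$, and let $Q'$ be the form with weights $w'\ge w$.*

1. *For every $\mathcal A\subseteq\mathcal L$, we have $Q'(u)\ge\delta\sum_{S\in\mathcal A}w'_Su(S)^2$.*
2. *We have $|w_S|u(S)^2\le Q(u)/\delta$ for every $S$, and $\sum_S|w_S|u(S)^2\le2Q(u)/\delta$.*

*Proof.* The map $t\mapsto t-\delta\max(t,0)$ is nondecreasing. Hence $Q'(u)-\delta Q'^+(u)\ge Q(u)-\delta Q^+(u)\ge0$, which gives the first part. The positive terms of $Q(u)$ sum to $Q^+(u)\le Q(u)/\delta$. Since $Q(u)\ge0$, the negative terms sum to no more than this in absolute value. ∎

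### 3.2 Propagation of a perturbation

We view $\mathcal L\cup\{\mathcal N\}$ as the nodes of a tree. Each $S\in\mathcal L$ is joined to the smallest set that properly contains it, and this edge is also called $S$. There are at most $2n-2$ edges, and the leaves are the singletons. A vector $z\in V$ is the same as a flow that sends $z(S)$ down edge $S$ and is conserved at every node except the leaves.

An *exchange vector* is a difference of two distinct unit vectors, that is, a unit flow between two leaves. We say that $u$ *conforms* to $z$ if $u(S)\ne0$ implies $u(S)z(S)>0$ for all $S\in\mathcal L$. By flow decomposition and Carathéodory's theorem, every $z\in V$ is a positive combination of at most $n-1$ exchange vectors that conform to $z$.

**Lemma 2.** *Let $Q'$ have weights $w'\ge w$. Let $\mathcal Z\subseteq\mathcal L$ and $V'=\{u\in V:u(S)=0\text{ for all }S\in\mathcal Z\}$. If $E\in\mathcal L$ and $v\in V'$ satisfy*

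$$Q'(v,u)=|w_E|\,u(E)\qquad\text{for all }u\in V',\tag{2}$$

*then $\|v\|\le\delta^{-(2d+2)}$.*

*Proof.* See Appendix A.1. ∎

In electrical terms, $v$ is the current caused by a voltage source on edge $E$. Negative resistances can amplify this current. The proof shows that they amplify it by at most $1/\delta$ between consecutive edges of nonzero weight $w_S$, regardless of the sizes of the resistances.

### 3.3 Proximity of optimal solutions

Given $z\in V$ and $\Delta\ge0$, call an exchange vector $e$ *$\Delta$-wide* if it conforms to $z$ and $|z(S)|>\Delta$ whenever $e(S)\neq0$.

**Lemma 3.** *If $Q(z,e)\le\Delta Q(e)$ for every $\Delta$-wide $e$, then $\|z\|\le K\Delta$.*

*Proof.* Decompose $z$ into at most $n-1$ conforming exchange vectors. Let $z'$ collect the terms with coefficient greater than $\Delta$, and let $z''=z-z'$. Then $\|z''\|\le(n-1)\Delta$. Let $\sigma_S$ be the sign of $z'(S)$, and define $V'$ by $\mathcal Z=\{S:\sigma_S=0\}$.

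Every exchange vector $e$ that conforms to $z'$ is $\Delta$-wide for $z$. Therefore

$$Q(z',e)\le\Delta Q(e)-Q(z'',e)\le n\Delta\sum_S|w_S|\,\sigma_Se(S).$$

The outer expressions are linear in $e$. By flow decomposition, the inequality between them holds for every $u\in V'$ with $\sigma_Su(S)\ge0$ for all $S$. Farkas' lemma gives numbers $\nu_S\ge0$ such that

$$Q(z',u)+\sum_S\nu_S\sigma_Su(S)=n\Delta\sum_S|w_S|\,\sigma_Su(S)\qquad\text{for all }u\in V'.$$

Put $w'_S=w_S+\nu_S/|z'(S)|$ if $\sigma_S\ne0$, and $w'_S=w_S$ otherwise. The left-hand side is then $Q'(z',u)$.

Since $Q'$ is positive definite on $V'$, system (2) has a unique solution $v^E$ for each $E$, and $z'=n\Delta\sum_E\sigma_Ev^E$. Lemma 2 now gives

$$\|z\|\le n\Delta(2n-2)\delta^{-(2d+2)}+(n-1)\Delta\le K\Delta.\qquad∎$$

The proximity theorem allows additional convex costs on all sets.

**Theorem 1.** *Let $F(x)=f(x)+\sum_{S\in\mathcal L}\phi_S(x(S))$ with convex functions $\phi_S:\mathbb R\to\mathbb R$, and let $x^*$ minimize $F$ over $X$. Let $x\in X$ and $\Delta>0$. Suppose that $F(x+\Delta e)\ge F(x)$ for every exchange vector $e$ with $x+\Delta e\in X$. Then $\|x-x^*\|\le K\Delta$. In particular, every integer optimum is within distance $K$ of $x^*$.*

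*Proof.* Let $z=x^*-x$, and let $e$ be $\Delta$-wide. On each set $S$, the sums of $x+\Delta e$ and $x^*-\Delta e$ lie between $x(S)$ and $x^*(S)$. So both points are in $X$. Using convexity of the $\phi_S$, we get

$$0\le F(x+\Delta e)+F(x^*-\Delta e)-F(x)-F(x^*)\le\Delta^2Q(e)-\Delta Q(z,e).$$

Now apply Lemma 3. ∎

## 4 Solution approach

Section 4.1 outlines the method, and Section 4.2 provides its two subroutines.

### 4.1 Outline

Once $x^*$ is known, Theorem 1 leaves $O(K)$ candidate values for each sum $x(S)$. Dynamic programming then finds an integer optimum.

To compute $x^*$, we identify its slack bounds in successive rounds. This is the strategy of Tardos [19], and our use of a trial solution with an error estimate follows Végh [20]. We construct a point whose distance to $x^*$ is at most $2K$ times the largest slack not yet detected. Optimizing over $O(\log K)$ successively finer grids then exposes that slack.

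Adding sets with zero weight and redundant bounds changes neither $\delta$ nor $d$. In the general algorithm we therefore assume that every non-leaf node has two children.

### 4.2 Computational aspects

#### 4.2.1 Optimizing over a grid

Suppose that each sum $x(S)$ is restricted to $O(K)$ consecutive values of a grid. Working upwards from the leaves, we tabulate for each value the least total cost of $S$ and the sets below it. One table is obtained from those of the two children in $O(K^2)$ operations. The best feasible point under the restrictions is thus found in $O(nK^2)$ operations.

**Lemma 4.** *Let $F$ and $x^*$ be as in Theorem 1. Given $\eta>0$ and $x\in X$ with $\|x-x^*\|\le2K\eta$, we can compute a minimizer $x'$ of $F$ over $X\cap(x+\eta\mathbb Z^n)$ with $O(nK^2)$ operations and function evaluations. It satisfies $\|x'-x^*\|\le K\eta$.*

*Proof.* By Theorem 1, every such minimizer is within $K\eta$ of $x^*$, and hence within $3K\eta$ of $x$. Apply the dynamic program. ∎

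We denote the output by $\operatorname{Refine}(x,\eta)$.

#### 4.2.2 Estimating the distance to $x^*$

Now let $F=f$. For $x\in X$ and an exchange vector $e$, let $t_e$ minimize $f(x+te)$ subject to $t\ge0$ and $x+te\in X$. Put $\Delta(x)=\max_et_e$. This number can be computed in $n^{O(1)}$ operations.

**Lemma 5.** *For every $x\in X$,*

$$\frac1K\|x-x^*\|\le\Delta(x)\le\frac2\delta\|x-x^*\|.$$

*Proof.* Let $z=x^*-x$ and $\Delta=\Delta(x)$. If $e$ is $\Delta$-wide, steps along $e$ slightly longer than $\Delta$ are feasible at $x$. Since $t_e\le\Delta$, we get $\nabla f(x)^\top e+\Delta Q(e)\ge0$. Also $-e$ is a feasible direction at $x^*$, so $\nabla f(x^*)^\top e\le0$. Hence $Q(z,e)\le\Delta Q(e)$, and Lemma 3 gives the first inequality.

For the second, it suffices to consider $e$ with $t_e>\|z\|$. Such an $e$ is a feasible direction at $x^*$, so $\nabla f(x^*)^\top e\ge0$. By Lemma 1,

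$$t_eQ(e)\le-\nabla f(x)^\top e\le Q(z,e)\le\|z\|\sum_S|w_S|e(S)^2\le\frac2\delta\|z\|\,Q(e).\qquad∎$$

## 5 Algorithms for Problem IQRAP-Lam

Section 5.1 presents the general algorithm. Section 5.2 treats nonquadratic costs and the structures that occur in three-phase charging.

### 5.1 An algorithm for all convex instances

Algorithm 1 maintains a set $\mathcal E$ of bounds that contains every bound tight at $x^*$. The lower and upper bound of a set count separately. The largest slack over an empty collection is taken to be zero.

**Algorithm 1** (Solving Problem IQRAP-Lam).

1. Let $\mathcal E$ consist of all bounds.
2. Find $\tilde x\in X$ that minimizes the largest slack of a bound in $\mathcal E$.
3. Let $x^0$ minimize $f$ subject only to $x(\mathcal N)=R$ and to $x(S)=\tilde x(S)$ for the sets $S$ with a bound in $\mathcal E$.
4. Find $x\in X$ that minimizes $\|x-x^0\|$, and put $\Delta=\Delta(x)$. If $\Delta=0$, go to Step 7.
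5. Put $\eta=\Delta$. Repeat $\eta\leftarrow\eta/2$ and $x\leftarrow\operatorname{Refine}(x,\eta)$ until $\eta\le\Delta/(6K^3)$.
6. Remove from $\mathcal E$ every bound whose slack at $x$ exceeds $K\eta$. Go to Step 2.
7. Return the best integer point of $X$ within distance $K$ of $x$, found by dynamic programming.

**Theorem 2.** *Algorithm 1 solves Problem IQRAP-Lam in $n^{O(1)}\delta^{-(4d+5)}$ arithmetic operations, on numbers of size polynomial in the input size.*

*Proof.* Consider a round at whose start $\mathcal E$ contains all tight bounds. Let $\mu$ be the largest slack at $x^*$ of a bound in $\mathcal E$. By Step 2, all bounds in $\mathcal E$ have slack in $[0,\mu]$ at both $\tilde x$ and $x^*$. So $z=x^*-x^0$ satisfies $|z(S)|\le\mu$ on every set with a bound in $\mathcal E$.

A $\mu$-wide exchange vector $e$ therefore vanishes on these sets. Step 3 gives $\nabla f(x^0)^\top e=0$. Since the bounds outside $\mathcal E$ are slack at $x^*$, we also have $\nabla f(x^*)^\top e=0$. Hence $Q(z,e)=0$, and Lemma 3 gives $\|x^*-x^0\|\le K\mu$.

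The point $x$ of Step 4 is consequently within $2K\mu$ of $x^*$. Lemma 5 and $2/\delta\le K$ yield

$$\|x-x^*\|\le K\Delta,\qquad\Delta\le2K^2\mu .$$

If $\Delta=0$, then $x=x^*$, and Step 7 is correct by Theorem 1.

Otherwise, Lemma 4 applies to each call in Step 5. At the end of that step, $\|x-x^*\|\le K\eta$ and $\mu\ge3K\eta$. Thus Step 6 removes no tight bound, and it does remove a bound of slack $\mu$. There are therefore at most $4n$ rounds.

Steps 2 and 4 are linear programs whose matrices have entries in $\{0,\pm1\}$. Such programs are solvable in strongly polynomial time for arbitrary rational right-hand sides [19]. Step 3 is a linear system, and Step 5 makes $O(\log K)$ calls to Refine. Only $\mathcal E$ is passed from one round to the next, so the sizes of the numbers do not accumulate.

Finally, $\delta$ need not be known, since any positive lower bound can take its place. For $t=0,1,\dots$, test by Gaussian elimination whether $Q-(1+1/n)^{-t}Q^+$ is positive semidefinite on $V$. After $O(n\log(2/\delta))$ tests we have a lower bound within a factor $1+1/n$ of $\delta$. This changes $K$ by a constant factor. The total number of operations is $n^{O(1)}K^2\log K$, which is within the stated bound. ∎

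### 5.2 Special cases and related problems

Theorem 1 also extends the scaling method of Hochbaum and Shanthikumar [6] to laminar costs whose individual terms need not be convex.

**Theorem 3.** *Let $F$ be as in Theorem 1, and let $\Lambda=\max_S(U_S-L_S)$. Given $K$, an integer minimizer of $F$ over $X$ can be found with $O(nK^2\log(2+\Lambda))$ operations and evaluations of the $\phi_S$.*

*Proof.* Find an integer point of $X$ by propagating feasible intervals up the tree and then splitting $R$ downwards. Let $\eta$ be the least power of two with $\eta\ge\max(1,\Lambda)$. Apply Lemma 4 with the step sizes $\eta,\eta/2,\dots,1$. ∎

Next, consider a *block instance*. This is an instance of IQRAP-GBC to which we add a laminar family of unions of blocks, with arbitrary bounds and nonnegative weights. We may assume $m\ge2$, and that $w_j=0$ for blocks of size one. Call a positive integer $q$ *admissible* for block $j$ if

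$$\sum_{i\in\mathcal N_j}\Big\lceil\frac{q\max(-w_j,0)}{a_i}\Big\rceil\le q .\tag{3}$$

This is a rounded form of (1). Every $q\ge n_j/\delta_j$ is admissible. If the $a_i$ in the block are equal, then (1) makes every multiple of $n_j$ admissible, however small $\delta_j$ is.

Suppose that any two blocks have a common admissible integer that is at most $p$. Put $\rho=p+\max_jn_j$. In the next lemma, a single block also counts as a union of blocks.

**Lemma 6.** *Let $\hat x$ be an integer optimum of a block instance. Let $\bar x$ be optimal for the continuous problem with $R$ replaced by any feasible real value, and put $z=\bar x-\hat x$. There are no blocks $j\ne k$ such that every union of blocks $S\in\mathcal L$ satisfies both of the following:*

- *$z(S)\ge\rho$ if $S$ contains $\mathcal N_j$ but not $\mathcal N_k$;*
- *$z(S)\le-\rho$ if $S$ contains $\mathcal N_k$ but not $\mathcal N_j$.*

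*Proof.* See Appendix A.2. ∎

**Theorem 4.** *A block instance can be solved in a number of operations polynomial in $n$ and $p$. In particular, it can be solved in strongly polynomial time if the $a_i$ are equal within each block.*

*Proof.* The least continuous cost of block $j$, as a function of its sum, is convex and piecewise quadratic. Its $O(n_j)$ pieces are obtained by sorting breakpoints [16]. Replacing the pieces by parallel arcs turns the continuous problem into a separable convex quadratic flow problem, which is solvable in strongly polynomial time [20].

Decompose $z=x^*-\hat x$ into at most $m-1$ conforming paths in the tree whose leaves are the blocks, after making this tree binary. By Lemma 6, every coefficient is less than $\rho$. Hence $|z(S)|\le m\rho$ on this tree.

The least integer cost $g_j(y)$ of block $j$ with sum $y$ is found by solving a basic allocation problem, in $O(n_j)$ time [7]. We tabulate these costs within distance $m\rho$ of $x^*(\mathcal N_j)$ and apply the dynamic program. If the $a_i$ are equal within each block, we can take $p=n^2$. ∎

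**Theorem 5.** *Fix $C$ and $q$. Instances of IQRAP-GBC in which every block has size $C$ and $q$ is admissible for every block can be solved in $O(n)$ time.*

*Proof.* See Appendix A.3. ∎

With $C=q=3$, Theorem 5 solves integer three-phase vehicle charging in linear time for all $W_1,W_2>0$. With $p=3$, Theorem 4 solves the battery version in strongly polynomial time.

## 6 Lower bounds

Section 6.1 disproves the conjecture of [16], and Section 6.2 shows what one negative weight can encode. Section 6.3 shows that Theorem 2 reaches the limit of polynomial solvability.

### 6.1 Three variables

**Theorem 6.** *There is no strongly polynomial algorithm for IQRAP-GBC, even for $n=3$.*

*Proof.* Given positive integers $\alpha,\beta$, put $\varepsilon=1/(3(\alpha+\beta)^2)$. Minimize

$$(\alpha x_1-\beta x_2-1)^2+\varepsilon(x_1+x_2)^2+\varepsilon x_3^2$$

subject to $x_1+x_2+x_3=0$, $0\le x_1\le\beta$ and $0\le x_2\le\alpha$, with all other bounds redundant. The quadratic part is positive definite, and

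$$(\alpha x_1-\beta x_2)^2=\alpha(\alpha+\beta)x_1^2+\beta(\alpha+\beta)x_2^2-\alpha\beta(x_1+x_2)^2 .$$

Up to an additive constant, this is therefore an instance of IQRAP-GBC with blocks $\{1,2\}$ and $\{3\}$.

The terms with $\varepsilon$ total at most $2/3$. So the integer optimum is below $1$ exactly when $\alpha x_1-\beta x_2=1$ has an integer solution within the bounds, that is, when $\gcd(\alpha,\beta)=1$.

A strongly polynomial algorithm would thus decide coprimality with a bounded number of operations. Mansour, Schieber and Tiwari [12] proved that no computation tree of finite depth with $+,-,\times,/$, mod and comparisons does so. Rounding down can be expressed by mod, so this is a contradiction. ∎

### 6.2 One negative weight

The closest vector problem asks for a minimizer of $\psi(u)=(u-t)^\top\Gamma(u-t)$ over $\mathbb Z^k$, where $t$ is rational and $\Gamma$ is rational and positive definite.

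The next result is related to the hardness of simultaneous Diophantine approximation [10] and to reductions from general lattices to lattices of that type [13, 15]. We use the triangular lifting of Sloane, Vaishampayan and Costa [17]. The additional requirement here is that the Hessian be a diagonal matrix minus a multiple of the all-ones matrix.

**Theorem 7.** *The closest vector problem in dimension $k$ reduces in polynomial time to IQRAP-GBC with $k+2$ variables, two blocks and at most one negative weight.*

*Proof.* Scale $\psi$ so that it is integer-valued on $\mathbb Z^k$. Put $T=\psi(0)+1$ and $\varepsilon=1/(ckT)$, where $c$ is a large absolute constant. We write $\approx$ for equality up to a factor $1+O(k\varepsilon)$, with an absolute implied constant. Rounding the square roots in a Cholesky factorization gives a rational matrix $B$ with $\psi(u)\approx\|B(u-t)\|_2^2$.

Choose a positive integer $D$ such that $A=DB^{-1}[\,I\mid-\varepsilon\mathbf 1\,]$ is integral. Compute its Hermite normal form $A=[\,H\mid0\,]W$ in polynomial time [9], with $H$ lower triangular and $W$ unimodular. For a positive integer $M$, let

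$$A_M=\big(M[\,H\mid0\,]+[\,0\mid I\,]\big)W .$$

The last $k$ columns of the matrix in parentheses form a unit lower triangular matrix. Hence $A_M$ maps $\mathbb Z^{k+1}$ onto $\mathbb Z^k$, and an integer right inverse can be computed in polynomial time.

Choose $M$, of polynomial bit size, so large that

$$\frac{BA_M}{MD}=[\,I+\Theta\mid-\varepsilon\mathbf 1-\theta\,]\qquad\text{with }\ \|\Theta\|_2,\|\theta\|_2\le\varepsilon^2/4 .$$

This matrix equals $(I+\Theta)[\,I\mid-\xi\,]$, where $\xi=(I+\Theta)^{-1}(\varepsilon\mathbf 1+\theta)$ satisfies $|\xi_i-\varepsilon|\le\varepsilon^2$. Put

$$\tau=\frac{(I+\Theta)^{-1}Bt}{MD},\qquad\xi_0=1-\sum_{i=1}^k\xi_i\ge\frac12,\qquad\tau_0=-\sum_{i=1}^k\tau_i .$$

The first block has variables $x_0,\dots,x_k$ with sum $y$. The vector $u=A_M(x_1,\dots,x_k,y)^\top$ ranges over all of $\mathbb Z^k$. With $r_i=x_i-\xi_iy-\tau_i$, we have

$$B(u-t)=MD(I+\Theta)(r_1,\dots,r_k)^\top,\qquad r_0=-\sum_{i=1}^kr_i .$$

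Since $r_0^2\le k\sum_{i\ge1}r_i^2$, it follows that

$$\Phi(x):=\varepsilon M^2D^2\sum_{i=0}^k\frac{r_i^2}{\xi_i}\approx\psi(u).$$

For large $c$, we thus have $|\Phi(x)-\psi(u)|\le\psi(u)/(4T)$. The quadratic part of $\Phi$ is a positive multiple of

$$\sum_{i=0}^k\frac{(x_i-\xi_iy)^2}{\xi_i}=\sum_{i=0}^k\frac{x_i^2}{\xi_i}-y^2,$$

which has the required form.

Add a second block consisting of $x_{k+1}$, and set $R=0$. Restrict all variables and block sums to $[-Y,Y]$. Using the right inverse of $A_M$, choose $Y$ of polynomial bit size so that every $u\in\mathbb Z^k$ with $\psi(u)\le T$ has a feasible preimage. The objective is

$$\Phi(x)+\frac{y^2+x_{k+1}^2}{8Y^2}.$$

It is strictly convex, and the added term is at most $1/4$.

Let $\psi^*\le T-1$ be the minimum of $\psi$ over $\mathbb Z^k$. A feasible preimage of a minimizer costs less than $\psi^*+1/2$. A point with $\psi(u)\ge\psi^*+1$ costs at least $\psi^*+3/4$. Hence every optimal allocation yields a closest vector. ∎

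### 6.3 The tractability threshold

The Exponential Time Hypothesis (ETH) states that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$. By the sparsification lemma [8] and the standard reduction, it rules out a $2^{o(k)}$ algorithm for Subset Sum with at most $k$ items, each between $2$ and $2^k$.

**Theorem 8.** *Let $\delta(n)\in(0,1/3]\cap\mathbb Q$ and $d(n)\in\{1,\dots,n\}$ be computable in time polynomial in $n$. Put $h(n)=d(n)\log(1/\delta(n))$. Consider the instances of IQRAP-Lam with margin at least $\delta(n)$ and depth at most $d(n)$.*

1. *If $h(n)=O(\log n)$, they can be solved in strongly polynomial time.*
2. *If $h(n)/\log n\to\infty$, they cannot be solved in polynomial time unless ETH fails.*
3. *If $h(n)\ge n^c$ for some $c>0$ and all large $n$, they are NP-hard.*

*For $d(n)=1$, Parts 2 and 3 hold already for IQRAP-GBC with blocks of size at most two and all $\delta_j\ge\delta(n)$.*

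*Proof.* Part 1 follows from Theorem 2. For the other parts, we construct a chain of sets whose total is forced to be $0$ or $s$.

*The chain.* Given integers $G,s\ge2$, let $\ell=\lceil\log_Gs\rceil$. Put $s_t=\min(G^t,s)$ for $0\le t\le\ell$ and $\gamma_t=s_t/s_{t-1}\in(1,G]$. Take variables $x_0,\dots,x_\ell$ with partial sums $y_t=x_0+\dots+x_t$, all restricted to $[0,s]$. With $\varepsilon=1/(4G)$, assign the cost

$$y_0(y_0-1)+\sum_{t=1}^{\ell}\varepsilon^{2t}(y_t-\gamma_ty_{t-1})^2 .\tag{4}$$

This is a laminar cost of depth at most $\ell$, because

$$(y_t-\gamma_ty_{t-1})^2=\gamma_tx_t^2+\gamma_t(\gamma_t-1)y_{t-1}^2-(\gamma_t-1)y_t^2 .$$

On integer points, (4) is nonnegative. It vanishes exactly when $y_t=0$ for all $t$ or $y_t=s_t$ for all $t$.

*Its margin.* Put $\tilde y_t=\varepsilon^ty_t$. Since $\varepsilon\gamma_t\le1/4$, the triangle inequality bounds the quadratic part of (4) from below:

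$$\tilde y_0^2+\sum_{t\ge1}(\tilde y_t-\varepsilon\gamma_t\tilde y_{t-1})^2\ge\frac9{16}\sum_{t\ge0}\tilde y_t^2 .$$

The terms of negative weight total at most $(G-1)\sum_t\tilde y_t^2$ in absolute value. Therefore $Q$ is positive definite and $Q^+\le(2G-1)Q$ on all of $\mathbb R^{\ell+1}$.

*The reduction.* Let $G(n)=\lfloor(1+1/\delta(n))/2\rfloor$. Then $G(n)\ge2$ and $1/(2G(n)-1)\ge\delta(n)$. Also $G(n)^3\ge2G(n)+1>1/\delta(n)$.

Given a Subset Sum instance with parameter $k\ge2$, choose the least $n\ge k(k+1)$ with $G(n)^{d(n)}\ge2^k$. Build a chain with $G=G(n)$ for each item $s$. Each chain has $\ell\le\min(d(n),k)$. Pad to $n$ activities with variables of weight $1$ fixed at zero, and let $R$ be the target.

The instance has the required margin and depth, and size $n^{O(1)}$. It has a solution of cost zero exactly when the Subset Sum instance is solvable. In Part 2 we have $n=2^{o(k)}$, and in Part 3 we have $n=k^{O(1)}$. This proves both parts.

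If $d(n)=1$, each chain is a block of size two. Substituting $x_i=1/a_i$ in $Q\ge\delta(n)Q^+$ shows that $\delta_j\ge\delta(n)$. ∎

The same construction shows unconditionally that the distance in Theorem 1 must grow exponentially with $d$. Take two chains with $s=R=G^d$, so that $n=2d+2$. The continuous optimum gives each chain $s/2$, whereas an integer optimum gives them $0$ and $s$. The distance is at least $G^d/2\ge\frac12(2\delta)^{-d}$.

## 7 Concluding remarks

Strict convexity makes the continuous problem of [16] easy, but not the integer problem. For integer variables, the amount of convexity matters. Each level of a laminar cost can amplify a rounding error by a factor of order $1/\delta$. The problem is strongly polynomial while the accumulated factor is polynomial in $n$, and Theorem 8 shows that this guarantee cannot be extended in terms of margin and depth when $\delta\le1/3$. Three-phase charging is easy for an additional reason, namely the symmetry between the phases.

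We have not optimized the exponent $4d+5$, and we have not tested the algorithms numerically. Determining the best constant in that exponent remains open. It would also be useful to know whether the linear running time of Theorem 5 extends to the nested bounds of a battery.

## Appendix A: Proofs of Lemmas 2 and 6 and Theorem 5

### A.1 Proof of Lemma 2

If $w_E=0$, then $v=0$. Otherwise, take $u=v$ in (2). Lemma 1 gives

$$\delta|w_E|v(E)^2\le Q(v)\le Q'(v)=|w_E|v(E),$$

so $|v(E)|\le1/\delta$.

*Mark* an edge $S$ if $w_S\ne0$ or $S$ is a singleton. After deleting the marked edges, call each component other than a leaf of the original tree a *cell*. Inside a cell, $w_S=0$ and hence $w'_S\ge0$.

Fix a cell. Each marked edge $B$ incident to it, together with all edges behind $B$, forms a *branch*. Let $J$ be the incident marked edge whose branch contains $E$. We claim that

$$|v(S)|\le|v(J)|/\delta\quad\text{for every edge }S\text{ in or incident to the cell}.\tag{5}$$

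This suffices. The edges strictly between $E$ and any other edge form at most two chains of non-singleton sets, so at most $2d$ of them are marked. The path therefore meets at most $2d+1$ cells, and applying (5) to each gives the lemma.

To prove (5), let $c_B$ be the sum of $w'_Sv(S)^2$ over the branch of $B$.

*At most one incident marked edge $B$ has $v(B)\ne0$ and $c_B\le0$.* Suppose that $B$ and $B'$ both do. Put $\pm v/v(B)$ on the first branch and $\pm v/v(B')$ on the second. With suitable signs, these flows can be joined by a unit flow through the cell, which gives a nonzero $u\in V$. Since $w=0$ inside the cell and $w\le w'$ elsewhere,

$$Q(u)\le\frac{c_B}{v(B)^2}+\frac{c_{B'}}{v(B')^2}\le0 .$$

This contradicts Property 1.

Now decompose the flow $v$ on the cell and its incident edges into conforming paths between incident marked edges. The paths that use $J$ carry $|v(J)|$ in total. If there are no others, (5) follows.

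*All paths that avoid $J$ share an end.* Consider such a path, with ends $B,B'$ and amount $\tau>0$. Extend it by $\tau v/|v(B)|$ on the branch of $B$ and by $\tau v/|v(B')|$ on the branch of $B'$. The extension lies in $V'$ and vanishes on $E$, so its $Q'$-product with $v$ is zero by (2). The edges inside the cell contribute a nonnegative amount to this product. Hence

$$\frac{c_B}{|v(B)|}+\frac{c_{B'}}{|v(B')|}\le0 .$$

By the previous observation, all these paths have a common end $B_0\ne J$ with $c_{B_0}\le0$, and their other ends $B$ have $c_B>0$.

*The margin bounds their total amount.* Let $u$ be the sum of their extensions. On each branch and on each edge inside the cell, $u$ equals $v$ times a factor in $[0,1]$. The factor is zero on the branch of $J$. Let $\alpha>0$ be the factor on the branch of $B_0$, and let $P$ be the contribution to $Q'(u)$ of all edges outside that branch. Then $P>0$.

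Each factor is at least its square, so the same edges contribute at least $P$ to $Q'(v,u)=0$. Thus $\alpha c_{B_0}\le-P$, and

$$Q'(u)=P+\alpha^2c_{B_0}\le(1-\alpha)P .$$

Lemma 1 gives $Q'(u)\ge\delta P$, so $1-\alpha\ge\delta$.

The remaining flow on $B_0$ comes from paths that use $J$. Therefore $(1-\alpha)|v(B_0)|\le|v(J)|$. All paths together carry

$$|v(J)|+\alpha|v(B_0)|\le\frac{|v(J)|}{1-\alpha}\le\frac{|v(J)|}{\delta},$$

which proves (5). ∎

### A.2 Proof of Lemma 6

Suppose that such blocks $j,k$ exist, and let $q\le p$ be admissible for both. Put $Z=z(\mathcal N_j)\ge q+n_j$. For positive coefficients $a=(a_i)_{i\in\mathcal N_j}$, consider maximizing

$$\Psi_a(v)=\sum_{i\in\mathcal N_j}a_iv_i\big(z_i-\tfrac12v_i\big)$$

over nonnegative integer vectors $v$ with sum $q$. This amounts to choosing the $q$ largest of the numbers $a_i(z_i-t+\frac12)$, where $i\in\mathcal N_j$ and $t=1,2,\dots$. At least $\sum_i\lfloor z_i\rfloor\ge q$ of them are positive. Thus, for any positive coefficients, every maximizer satisfies

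$$v_i>0\ \Longrightarrow\ v_i<z_i+\tfrac12 .\tag{6}$$

In particular, $v_i>0$ implies that $z_i>0$ and that the corresponding term of $\Psi_a(v)$ is positive.

Let $v$ be a maximizer for the coefficients of the instance. We show that

$$\Psi_a(v)+w_jq\big(Z-\tfrac12q\big)>0 .\tag{7}$$

This is clear if $w_j\ge0$. Otherwise, (3) provides positive integers $\kappa_i\ge q|w_j|/a_i$ with sum $q$. Put $a'_i=q|w_j|/\kappa_i\le a_i$. Then $1+w_j\sum_i1/a'_i=0$, so $a'\ne a$ by (1).

Let $v'$ maximize $\Psi_{a'}$, and choose $v'=\kappa$ if $\kappa$ is a maximizer. We have

$$\Psi_a(v)\ge\Psi_a(v')\ge\Psi_{a'}(v')\ge\Psi_{a'}(\kappa)=q|w_j|\big(Z-\tfrac12q\big).$$

If $v'=\kappa$, the second inequality is strict. Otherwise the third is strict. This proves (7).

Apply the same construction to $-z$ on block $k$. Let $u$ equal $v$ on block $j$, the negative of the resulting vector on block $k$, and zero elsewhere.

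The point $\hat x+u$ is feasible. For singletons this follows from (6) and the integrality of the bounds. For unions of blocks it follows from the hypothesis and $q<\rho$. Moreover, $u\in V$ conforms to $z$, so $-u$ is a feasible direction at $\bar x$ and $\nabla f(\bar x)^\top u\le0$.

By (7), the two blocks with their singletons contribute positively to $Q(z-u/2,u)$. All larger sets contribute nonnegatively. Consequently

$$f(\hat x+u)-f(\hat x)=\nabla f(\bar x)^\top u-Q(z-u/2,u)<0,$$

which contradicts the optimality of $\hat x$. ∎

### A.3 Proof of Theorem 5

Let $\rho=q+C$, and let $g_j(y)$ again be the least integer cost of block $j$ with sum $y$.

*Restricting the ranges.* Solve the continuous problem for the totals $R-m\rho$ and $R+m\rho$, truncated to the range of feasible totals. This takes $O(n)$ time for fixed $C$ [16, Theorem 3]. The resulting block sums satisfy $y^-\le y^+$ [16, Lemma 4].

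Every integer optimum has block sums $\hat y_k\in[y^-_k-\rho,\ y^+_k+\rho]$. Indeed, if $\hat y_k>y^+_k+\rho$, then the upper total was not truncated. Some block $j$ then has $y^+_j-\hat y_j\ge\rho$, contrary to Lemma 6. The lower bound is symmetric.

Let $I_j$ be the set of feasible integer sums of block $j$ in its interval. The intervals have total length at most $4m\rho$, so all $g_j$ can be tabulated on the $I_j$ in $O(n)$ time.

*Periodic convexity.* We show that $g_j(y+q)-g_j(y)$ is nondecreasing in $y$. (For a related property of separable convex integer programs, see [11].) This is clear if $w_j\ge0$. Otherwise, take the integers $\kappa_i$ of Appendix A.2.

The increments of the separable part of $g_j$ are the marginal costs $a_i(t+\frac12)+b_i$ in sorted order. Among any $q+1$ consecutive increments, at least $\kappa_i+1$ belong to some activity $i$. The first and last therefore differ by at least $a_i\kappa_i\ge q|w_j|$. Over the same distance, the increment of $\frac12w_jy^2$ falls by exactly $q|w_j|$, which proves the assertion. It follows that

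$$g_j(y+t)+g_j(y'-t)\le g_j(y)+g_j(y')\tag{8}$$

whenever $t$ is an integer between $0$ and $y'-y$, and $q$ divides $t$ or $y'-y-t$.

*A reference solution.* Compute the lower convex envelopes of the tables and apply weighted selection to their slopes. In $O(n)$ time this gives $\lambda$ such that $R$ lies between the sum of the smallest and the sum of the largest minimizers of $g_j(y)-\lambda y$ on $I_j$. By (8), consecutive minimizers differ by at most $q$. Raising them one at a time gives minimizers $y^0_j$ with $|R-\sum_jy^0_j|\le q$.

*Correcting the reference solution.* We use a one-dimensional ordering argument as in [3]. Choose optimal block sums $\hat y$ closest to $y^0$ in the $\ell_1$-norm. Cut each $\hat y_j-y^0_j$ into nonzero integer pieces of its own sign, all of absolute value $q$ except possibly one smaller piece.

Suppose that a nonempty collection of pieces has sum zero, and let $t_j$ be its total in block $j$. By (8) and the choice of $y^0_j$,

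$$g_j(\hat y_j-t_j)\le g_j(\hat y_j)+g_j(y^0_j)-g_j(y^0_j+t_j)\le g_j(\hat y_j)-\lambda t_j .$$

Summing shows that $\hat y-t$ is optimal and closer to $y^0$, a contradiction.

Order the pieces by choosing, whenever possible, one whose sign is opposite to the current partial sum. Since the total lies in $[-q,q]$, so do all partial sums. They are distinct, so there are at most $2q$ pieces. Hence $\hat y$ differs from $y^0$ in at most $2q$ blocks, and by at most $2q^2$ in each.

For each integer $t$ with $0<|t|\le2q^2$, consider the blocks with $y^0_j+t\in I_j$. Retain the $2q$ of them with the smallest value of $g_j(y^0_j+t)-g_j(y^0_j)$, or all of them if there are fewer. If $\hat y$ deviates by $t$ in a block not retained for $t$, that deviation can be moved at no extra cost to a retained block that does not deviate.

Some optimum therefore changes only retained blocks. Their number is constant, so enumeration finds optimal block sums. The individual allocations are then recovered in $O(n)$ time. ∎

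## References

1. B. Cui, H. Li and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
2. A. Del Pia and M. Ma. Proximity in concave integer quadratic programming. arXiv:2006.01718, 2020.
3. F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16, 2020.
4. F. Granot and J. Skorin-Kapov. Some proximity and sensitivity results in quadratic integer programming. *Math. Program.* 47:259–268, 1990.
5. D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.* 19:390–409, 1994.
6. D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37:843–862, 1990.
7. T. Ibaraki and N. Katoh. *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.
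8. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63:512–530, 2001.
9. R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.* 8:499–507, 1979.
10. J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.* 14:196–209, 1985.
11. K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.
12. Y. Mansour, B. Schieber and P. Tiwari. A lower bound for integer greatest common divisor computations. *J. ACM* 38:453–471, 1991.
13. D. E. Martin. Reductions between short vector problems and simultaneous approximation. arXiv:2003.12173, 2020.
14. S. Moriguchi, A. Shioura and N. Tsuchimura. M-convex function minimization by continuous relaxation approach: proximity theorem and algorithm. *SIAM J. Optim.* 21:633–668, 2011.
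15. A. Paz and C. P. Schnorr. Approximating integer lattices by lattices with cyclic factor groups. In *Proc. ICALP*, 1987.
16. M. H. H. Schoot Uiterkamp, M. E. T. Gerards and J. L. Hurink. Quadratic nonseparable resource allocation problems with generalized bound constraints. arXiv:2007.06280, 2020.
17. N. J. A. Sloane, V. A. Vaishampayan and S. I. R. Costa. A note on projecting the cubic lattice. arXiv:1004.3072, 2010.
18. A. Tamir. A strongly polynomial algorithm for minimum convex separable quadratic cost flow problems on two-terminal series-parallel networks. *Math. Program.* 59:117–132, 1993.
19. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* 34:250–256, 1986.
20. L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* 45:1729–1761, 2016.
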